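# Implicit functions under the directional criterion for the Aubin property: dimension thresholds for complementarity systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The directional criterion of Gfrerer and Outrata yields the Aubin property of a solution map and a Dini-type formula for its graphical derivative. We ask whether it also yields an implicit *function*. For $C^1$ systems of equations and complementarity conditions with $n$ parameters and $r$ degrees of freedom, this is guaranteed exactly when $n=1$, or $r=0$ and $n\ge3$. In all other cases there are linear counterexamples with no continuous selection.

If the criterion is strengthened by admitting Clarke-type multipliers, counterexamples first appear at $r=0,1,3$ for $n=2,3,5$, respectively, and at $r=2$ for every $n\ge6$. For $n=4$ there is none with $r\le4$; larger $r$ is left open. For $n\ge2$, the strengthened criterion guarantees a continuous selection with finitely many branches, counted with multiplicity, exactly when $n$ is even or $r\le n-3$.

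## Problem formulation

Put $\Lambda_c:=\{(a,b)\in\mathbb R^2_+\mid ab=0\}$ and $\Lambda:=\Lambda_c^s\times\{0\}^e$. For a continuously differentiable $G:\mathbb R^n\times\mathbb R^m\to\mathbb R^{2s+e}$ consider
$$S(p):=\{x\in\mathbb R^m\mid G(p,x)\in\Lambda\} \tag{1}$$
near a reference point $(\bar p,\bar x)\in\operatorname{gph}S$. We call $r:=m-s-e\ge0$ the number of *degrees of freedom* and $(n,r)$ the *type* of the system.

Special cases:

1) Mixed complementarity problems and KKT systems have $r=0$.
2) Equilibrium constraints of this kind with $r$ free design variables have $r$ degrees of freedom.

An *implicit function* is a continuous $\sigma$, defined near $\bar p$, with $\sigma(\bar p)=\bar x$ and $\sigma(p)\in S(p)$. It is what one needs to adjust a feasible design continuously to the data. Its existence is also a hypothesis in semismoothness results for solution maps [GO24, Theorem 5.9]. Our aim is to find out how far the criterion of [GO16a, GO16b] can be upgraded to an implicit function theorem.

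The paper has the following parts:

- (i) Tools from variational analysis;
- (ii) Existing criteria;
- (iii) Main results;
- (iv) From constraint systems to fibre bundles;
- (v) Construction of linear constraint systems;
- (vi) Sections of bundles and proofs of the main results;
- (vii) Application to variational systems;
- (viii) Conclusion.

## Ad (i) Tools from variational analysis

A complementarity pair with a positive entry at the reference point reduces locally to one equation. This changes neither $r$ nor the conditions below. Hence we assume $(\bar p,\bar x)=0$ and $G(0)=0$, and write
$$A:=\nabla_pG(0),\quad B:=\nabla_xG(0),\quad Jz:=Av+Bu\ \text{ for } z=(v,u).$$
The system is *linear* if $G=J$. The closed unit ball is $\mathbb B$, and $\mathbb S^{n-1}$ is the unit sphere of $\mathbb R^n$.

Since $\Lambda$ is a closed cone, its directional limiting normal cone at $0$ in a direction $h\in\Lambda$ equals the limiting normal cone $N_\Lambda(h)$. This is the product of $\mathbb R^e$ and the sets
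$$N_{\Lambda_c}(a,b)=\begin{cases}\{0\}\times\mathbb R,&a>0,\\ \mathbb R\times\{0\},&b>0,\\ \mathbb R^2_-\cup\{(\mu,\mu')\mid\mu\mu'=0\},&a=b=0.\end{cases}$$
Replacing the last line by $\{(\mu,\mu')\mid\mu\mu'\ge0\}$ gives the larger cone $N^C_\Lambda(h)$ of *Clarke-type multipliers*.

**Absolute values.** We encode a term $|\ell|$ by a new unknown $\nu$ and the condition $(\nu-\ell,\nu+\ell)\in\Lambda_c$. This preserves $r$.

Let $b^*$ be a multiplier with $\nabla_xG^Tb^*=0$, and let $(\mu,\mu')\in N^C_{\Lambda_c}$ be its part belonging to this pair. Let $g$ be the $\nu$-derivative of the remaining terms of $\langle b^*,G\rangle$. Then $\mu+\mu'=-g$, and inspection of the three cases gives:

- **(A1)** The pair contributes $(\mu'-\mu)\nabla\ell=\tau g\nabla\ell$ for some $\tau\in\partial|\cdot|(\ell)$. If $g=0$, then $\mu=\mu'=0$.
- **(A2)** If $(\mu,\mu')\in N_{\Lambda_c}$ and $g<0$, then $|\tau|=1$.

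## Ad (ii) Existing criteria

Consider the following conditions.

- **(S)** For every $v$ there is $u$ with $J(v,u)\in\Lambda$.
- **(M)** For every $z\ne0$ with $Jz\in\Lambda$: $\ B^Tb^*=0,\ b^*\in N_\Lambda(Jz)\ \Rightarrow\ b^*=0$.
- **(C)** The same as (M), with $N^C_\Lambda$ in place of $N_\Lambda$.

**The Gfrerer–Outrata criterion** ([GO16a, Theorem 6]; see also [GO16b]). *Under* (S) *and* (M), *$S$ has the Aubin property around $(0,0)$ and $DS(0,0)(v)=\{u\mid J(v,u)\in\Lambda\}$. If, moreover, $Bu\in\Lambda$ only for $u=0$, then $S$ is isolatedly calm there.*

Condition (C) implies (M). It is a directional version of the Mangasarian–Fromovitz condition of [JRS09].

**Discussion.** For $r=0$, the classical non-directional criterion yields a single-valued Lipschitzian localization [DR96]. Ma and Sun [MS25] extended this to $C^2$-cone reducible sets and gave a two-valued example without reducibility. Continuous selections for variational inequalities are studied in [HP24]. The directional criterion has been extended to further variational systems in [GO17, BGO19], again with Aubin-type conclusions.

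It is well known that the Aubin property alone gives no continuous selection: the inverse of $\zeta\mapsto\zeta^2/|\zeta|$ on $\mathbb C$ is an example. That the directional criterion allows several solutions is pointed out in [GO16a]. We know of no earlier result on the types $(n,r)$ for which it forces a selection.

The passage from an isolated singularity to a bundle over a sphere follows the idea of Milnor's fibration theorem [Mi68]. The remaining topological input is classical, except for the theorem that $\pi_j(\mathbb S^2)\ne0$ for all $j\ge2$ [IMW16].

## Ad (iii) Main results

By a *counterexample* we mean a linear system (1) that satisfies (S), has $S(0)=\{0\}$, and admits a constant $c>0$ such that
$$\max_{\|p\|=\rho}d\big(G(p,\sigma(p)),\Lambda\big)\ \ge\ c\rho \tag{2}$$
for every $\rho>0$ and every continuous $\sigma:\rho\,\mathbb S^{n-1}\to\mathbb R^m$. Thus no continuous rule achieves a residual of smaller order than the rule $\sigma\equiv0$.

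**Theorem 1.** *If $n=1$, or if $r=0$ and $n\ge3$, then every system of type $(n,r)$ satisfying* (S) *and* (M) *has a Lipschitzian implicit function. For every other type there is a counterexample satisfying* (M).

These counterexamples have the Aubin property and are isolatedly calm.

### If we admit Clarke-type multipliers?

**Theorem 2.** *For $n\ge2$, $n\ne4$, define $r_*(n)$ by*

| $n$ | $2$ | $3$ | $5$ | $\ge6$ |
|---|---|---|---|---|
| $r_*(n)$ | $0$ | $1$ | $3$ | $2$ |

1) *If $n\neq4$ and $r<r_*(n)$, or if $n=4$ and $r\le4$, then every system of type $(n,r)$ satisfying* (S) *and* (C) *has a Lipschitzian implicit function.*
2) *If $n\ne4$ and $r\ge r_*(n)$, there is a counterexample of type $(n,r)$ satisfying* (C).

### If we admit finitely many branches?

Let $\operatorname{Sym}^QY$ denote $Y^Q$ modulo permutations of the entries. A *$Q$-valued selection* of $S$ is a continuous map into $\operatorname{Sym}^Q\mathbb R^m$ whose entries at $p$ belong to $S(p)$. It is a *$Q$-valued implicit function* if it is defined near $0$ and all its entries vanish at $0$. Its branches may meet, and they may be permuted along loops.

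**Theorem 3.** *Let $n\ge2$. If $n$ is even or $r\le n-3$, then every system of type $(n,r)$ satisfying* (S) *and* (C) *has a $Q$-valued implicit function for some $Q$. For every other type there is a counterexample satisfying* (C) *that has no $Q$-valued selection on any sphere $\rho\,\mathbb S^{n-1}$, for any $Q$.*

**Remark.** Let $G$ be a counterexample and $\tilde G(z)=G(z)+o(\|z\|)$. Since $S(0)=\{0\}$, small solutions of the system given by $\tilde G$ satisfy $\|x\|=O(\|p\|)$. By (2), this system has no implicit function either. So higher-order terms cannot remove the obstruction.

### Example

Let $n\ge3$ be odd. For $p,x\in\mathbb R^n$ consider
$$\|x+p\|_1=\|x-p\|_1,\qquad 2\|x\|_1=\|p\|_1. \tag{3}$$
After encoding the absolute values, this is a linear system of type $(n,n-2)$ with $S(0)=\{0\}$. The difference of the two sides of the first equation is odd in $x$, so it vanishes somewhere on every $\ell_1$-sphere. This gives (S).

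By (A1), condition (C) follows if, at each nonzero solution, any vectors $g,g'$ with
$$g_i\in\partial|\cdot|(x_i+p_i)-\partial|\cdot|(x_i-p_i),\qquad g_i'\in\partial|\cdot|(x_i)$$
are linearly independent. We have $g'\ne0$ because $x\ne0$, and $g\ne0$ because $|x_i|<|p_i|$ for some $i$.

Suppose $g=\kappa g'$ with $\kappa\neq0$. If $x_i\ne0$, then $g_i\ne0$, which forces $p_i\ne0$ and $g_ip_i>0$. Hence $\kappa x_ip_i>0$ on the support of $x$. The corresponding terms $|x_i+p_i|-|x_i-p_i|$ are then nonzero and of one sign, while the other terms vanish. This contradicts (3), so (C) holds.

For $p\ne0$, no solution $x$ is a multiple of $p$. Projecting a continuous selection onto $p^\perp$ would therefore give a nowhere vanishing tangent field on an even-dimensional sphere. Hence there is no implicit function. Lemma 4 below excludes $Q$-valued ones as well, so (3) attains the threshold of Theorem 3 for every odd $n\geq 3$.

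## Ad (iv) From constraint systems to fibre bundles

Let $\varphi_\varepsilon:\mathbb R^{2s+e}\to\mathbb R^{s+e}$ keep the last $e$ coordinates and replace each pair $(a,b)$ by the Chen–Harker–Kanzow–Smale function
$$\tfrac12\Big(a+b-\sqrt{(a-b)^2+\varepsilon^2}\Big).$$
Then $\varphi:=\varphi_0$ is positively homogeneous and $\varphi^{-1}(0)=\Lambda$. Each $\varphi_\varepsilon$ is $1$-Lipschitzian, and $\|\partial_\varepsilon\varphi_\varepsilon\|\le\gamma:=\sqrt s/2$.

**Lemma 1.** *Assume* (C) *and let $R>1$. There are $\delta,c_1>0$ such that $D:=\nabla\varphi_\varepsilon(Jz+w)B$ is surjective, with pseudoinverse satisfying $\|D^+\|\le c_1$, whenever*
$$R^{-1}\le\|z\|\le R,\quad\|\varphi(Jz)\|\le\delta,\quad\|w\|\le\delta,\quad0<\varepsilon\le\delta.$$

*Proof.* Otherwise there are $z_k\to z\ne0$ with $Jz\in\Lambda$, $w_k\to0$, $\varepsilon_k\searrow0$ and unit vectors $\lambda_k$ such that $b_k^*:=\nabla\varphi_{\varepsilon_k}(Jz_k+w_k)^T\lambda_k$ satisfies $B^Tb_k^*\to0$.

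The $i$th pair of $b_k^*$ is $\lambda_{ki}(\theta_{ki},1-\theta_{ki})$ with $0<\theta_{ki}<1$. The weight belonging to a positive entry of $Jz$ tends to zero. Hence $2^{-1/2}\le\|b_k^*\|\le1$, and every cluster point lies in $N_\Lambda^C(Jz)$. This contradicts (C). ∎

The next lemma uses the standard weighted Delaunay triangulation.

**Lemma 2.** *Let the graph of a multifunction $\Sigma$ between Euclidean spaces be a finite union of closed convex sets $P_j$. If $\Sigma$ has a continuous selection $\sigma_0$ on an open set $O$, then it has a Lipschitzian selection on each compact $K\subset O$.*

*Proof.* The sets $C_j:=\{q\in O\mid(q,\sigma_0(q))\in P_j\}$ are relatively closed and cover $O$. Choose $\varrho>0$ with $K':=K+3\varrho\mathbb B\subset O$. By compactness, $K'$ is covered by finitely many open balls with centres $q_i\in K'$ and radii $\varrho_i\le\varrho$ such that
$$C_j\cap(q_i+2\varrho_i\mathbb B)\ne\emptyset\ \Rightarrow\ q_i\in C_j. \tag{4}$$
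For $q\in K$ and a unit vector $d$, some $q_i$ lies within $\varrho$ of $q+3\varrho d$, so $\langle q_i-q,d\rangle>0$. Hence $K\subset\operatorname{conv}\{q_i\}$.

Project the lower faces of the convex hull of the points $(q_i,\|q_i\|^2-\varrho_i^2)$ to obtain a subdivision of $\operatorname{conv}\{q_i\}$. Triangulate it without new vertices. Let $\sigma$ interpolate $\sigma_0$ affinely on each simplex. This map is Lipschitzian.

Let $q\in K$ lie in a simplex with vertices $q_i$, $i\in I$. A supporting hyperplane of the corresponding lower face provides $y$ such that every $i\in I$ minimizes $\|y-q_i\|^2-\varrho_i^2$ over all indices. Denote the minimum by $\beta$ and put $\Delta:=\|y-q\|$. By convexity, $\beta\ge\Delta^2-\varrho^2$.

If $\Delta\ge3\varrho$, a ball containing $q+3\varrho(y-q)/\Delta$ yields $\beta\le(\Delta-2\varrho)^2$. The two inequalities give $\Delta\le5\varrho/4$, a contradiction. So $y\in K'$, and consequently $\beta<0$. Thus all balls with $i\in I$ contain $y$.

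Take $i_0\in I$ with the smallest radius and $j$ with $q_{i_0}\in C_j$. By (4), $q_i\in C_j$ for all $i\in I$. Convexity of $P_j$ now gives $(q,\sigma(q))\in P_j$. ∎

**Proposition 1.** *Assume* (C). *There are $\eta,\rho>0$ and a Lipschitzian map $X$ on $\mathcal C\cap\rho\mathbb B$, where*
$$\mathcal C:=\{z\mid\|\varphi(Jz)\|\le\eta\|z\|\},$$
*such that $X(0)=0$ and $X(v,u)\in S(v)$.*

*Proof.* Apply Lemma 1 with $R=3$. For small $\eta\in(0,\frac12]$ put
$$O:=\{(z,w)\mid\tfrac12<\|z\|<2,\ \|\varphi(Jz)\|<2\eta,\ \|w\|<2\eta\}.$$
Given $(z,w)\in O$ with $z=(v,u)$, set $y:=\varphi_\eta(Jz+w)$ and $\varepsilon(t):=(1-t)\eta$. Solve
$$\dot u(t)=D^+\big(\eta\,\partial_\varepsilon\varphi_{\varepsilon}-y\big),\qquad u(0)=u,$$
with the right-hand side evaluated at $J(v,u(t))+w$ and $\varepsilon(t)$. The speed is at most $c_1(4+2\gamma)\eta$. So, for small $\eta$, the solution stays in the region of Lemma 1 for $0\le t<1$. Differentiation shows that
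$$\varphi_{\varepsilon(t)}\big(J(v,u(t))+w\big)=(1-t)y.$$
The solution depends continuously on $(z,w)$ and converges uniformly as $t\to1$. Its limit is a continuous selection on $O$ of
$$\Sigma(z,w):=\{x\mid J(v,x)+w\in\Lambda\}.$$

Lemma 2 gives a Lipschitzian selection $\sigma$ on $\{(z,w)\mid z\in\mathcal C,\ \|z\|=1,\ \|w\|\le\eta\}$. Its positively homogeneous extension is a selection on $\{(z,w)\mid z\in\mathcal C,\ \|w\|\le\eta\|z\|\}$, with some Lipschitz constant $L$.

Put $L':=1+L(1+\eta)$. Choose $\rho$ so that $G-J$ has Lipschitz constant at most $\eta/L'$ on $L'\rho\mathbb B$. For $z\in\mathcal C\cap\rho\mathbb B$, the map
$$w\mapsto(G-J)(v,\sigma(z,w))$$
is a $\frac12$-contraction of $\eta\|z\|\mathbb B$ into itself. Its fixed point $w(z)$ satisfies
$$\|w(z)-w(z')\|\le\eta\|z-z'\|+\tfrac12\|w(z)-w(z')\|.$$
So $X(z):=\sigma(z,w(z))$ is Lipschitzian, and $G(v,X(z))=J(v,X(z))+w(z)\in\Lambda$. ∎

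**Definition.** For $n\ge2$, an *$(n,r)$-bundle* is a smooth fibre bundle $E\to\mathbb S^{n-1}$ whose fibre is a nonempty compact $r$-manifold without boundary and whose total space is stably parallelizable. The last condition means that $TE$ becomes trivial after adding a trivial bundle.

**Proposition 2.** *Let $n\ge2$, and let a system of type $(n,r)$ satisfy* (S) *and* (C).

1) *If $Bu_0\in\Lambda$ for some $u_0\ne0$, there is a Lipschitzian implicit function.*
2) *Otherwise there is an $(n,r)$-bundle $E$ with the following properties. If $E$ has a section, the system has a Lipschitzian implicit function. If $E$ has a $Q$-valued section, the system has a $Q$-valued implicit function.*

*Proof.* 1) For large $\kappa$, all points $(p,\kappa\|p\|u_0)$ lie in $\mathcal C$. Apply $X$ to them.

2) By homogeneity, $\|\varphi(J(v,u))\|\ge c_0\|u\|-\|A\|\|v\|$ with some $c_0>0$. Hence the sets
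$$E_\varepsilon:=\{z\in\mathbb S^{n-1}\times\mathbb R^m\mid\varphi_\varepsilon(Jz)=0\},\qquad0\le\varepsilon\le1,$$
lie in a common ball $(R-1)\mathbb B$. On $E_\varepsilon$ we have $\|\varphi(Jz)\|\le\gamma\varepsilon$. So, for small $\varepsilon>0$, the set $E:=E_\varepsilon$ lies in $\mathcal C$, and Lemma 1 applies on it.

The set $E$ is nonempty. Indeed, start at a point $z\in E_0$, which exists by (S), and follow $\dot u=-D^+y$ for unit time, keeping $\varepsilon$ and $y:=\varphi_\varepsilon(Jz)$ fixed. This path has length at most $c_1\gamma\varepsilon$ and ends in $E$.

Surjectivity of $D$ shows that $E$ is a compact manifold with trivial normal bundle in $\mathbb S^{n-1}\times\mathbb R^m$. It also shows that the projection to $\mathbb S^{n-1}$ is a submersion with $r$-dimensional fibres. By Ehresmann's theorem, $E$ is an $(n,r)$-bundle.

If $E$ has a continuous section, it has a smooth one $\zeta$. Then $p\mapsto X(\|p\|\zeta(p/\|p\|))$, extended by $0$ at $0$, is a Lipschitzian implicit function. For a $Q$-valued section, apply the same formula to each entry. ∎

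## Ad (v) Construction of linear constraint systems

**Proposition 3.** *Let $n\ge2$, $\Lambda_0=\Lambda_c^{s_0}\times\{0\}^{e_0}$, and let $h:\mathbb R^n\times\mathbb R^d\to\mathbb R^{2s_0+e_0}$ be smooth. Assume that*
$$Z:=\{(v,\xi)\mid\|v\|=1,\ h(v,\xi)\in\Lambda_0\}$$
*is nonempty and compact, and that at every point of $Z$*
$$\nabla_\xi h^Tb^*=0,\quad b^*\in N_{\Lambda_0}(h)\ \Rightarrow\ b^*=0. \tag{5}$$
*Let $U$ be an open neighbourhood of $Z$ in $\mathbb S^{n-1}\times\mathbb R^d$. Then there is a linear system of type $(n,d-s_0-e_0)$ with the following properties.*

1) *It satisfies* (S), (M) *and $S(0)=\{0\}$. If $s_0=0$, it satisfies* (C).
2) *For some $c>0$ there is a continuous map*
$$\omega:\{(p,x)\mid\|p\|=1,\ d(G(p,x),\Lambda)<c\}\to U$$
*whose first component is $p$.*

*Proof.* Write $w=(v,\xi)$, $\hat h(w):=(h(w),\|v\|^2-1)$ and $\hat\Lambda:=\Lambda_0\times\{0\}$. Choose $R$ so that $Z$ lies in the interior of $\Omega:=\{w\mid\|w\|_1\le R\}$.

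*Step 1: approximation.* For each $k$ there is a map
$$h_k(w)=\gamma_0+Lw+\sum_j\gamma_j|\langle a_j,w\rangle-\beta_j|$$
with finitely many terms such that, on $\Omega$,
$$\|h_k(w)-\hat h(w)\|\le\tfrac1k,\qquad\Big\|L+\sum_j\tau_j\gamma_ja_j^T-\nabla\hat h(w)\Big\|\le\tfrac1k \tag{6}$$
for *all* choices $\tau_j\in\partial|\cdot|(\langle a_j,w\rangle-\beta_j)$.

To see this, approximate $\hat h$ in $C^1(\Omega)$ by a polynomial map and write it as a linear combination of powers of linear forms. Replace each univariate power by its piecewise affine interpolant on a fine grid. Such an interpolant is an affine function plus one absolute value term per node. At most one of its nodes is active at any point. So each of its formal derivatives lies between two adjacent slopes, and (6) follows.

*Step 2: the system.* With unknowns $(\xi,t,y)$ and $w=(p,\xi)$, consider
$$\|w\|_1+|y|=Rt,\qquad t\gamma_0+Lw+\sum_j\gamma_j|\langle a_j,w\rangle-\beta_jt|\in\hat\Lambda. \tag{7}$$
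Encoding the absolute values gives a linear system with $(d+2)-s_0-(e_0+2)$ degrees of freedom.

A nonzero solution has $t>0$, and $\tilde w:=w/t$ satisfies $\tilde w\in\Omega$ and $h_k(\tilde w)\in\hat\Lambda$. As $k\to\infty$, these points $\tilde w$ approach $Z$ uniformly. So, for large $k$, every nonzero solution has $p\ne0$ and $y\ne0$. In particular $S(0)=\{0\}$, and therefore
$$d(G(p,x),\Lambda)\ge c_0\|x\|-\|A\|\|p\|\quad\text{for some }c_0>0. \tag{8}$$

For large $k$, the formula $\omega(p,x):=(p,\xi/t)$ maps all solutions with $\|p\|=1$ into $U$. By (8) and compactness, it does the same for all points with $\|p\|=1$ and sufficiently small residual. This proves 2).

*Step 3: multipliers.* At a nonzero solution, consider a multiplier in $\ker B^T$. Let its part $b^*$ for the inclusion in (7) lie in $N_{\hat\Lambda}(h_k(\tilde w))$, and allow Clarke-type multipliers for the pairs encoding absolute values.

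Since $y\ne0$, the $y$-component and (A1) show that the multiplier of the first equation vanishes. Again by (A1), the $\xi$- and $t$-components read
$$T_\xi^Tb^*=0,\qquad\langle b^*,h_k(\tilde w)-T\tilde w\rangle=0,$$
where $T=(T_v,T_\xi)$ is one of the matrices $L+\sum_j\tau_j\gamma_ja_j^T$ at $\tilde w=(\tilde v,\tilde\xi)$. Since $\langle b^*,h_k(\tilde w)\rangle=0$, we obtain $\langle b^*,T_v\tilde v\rangle=0$.

Suppose that $b^*\ne0$ occurs for infinitely many $k$. Normalize and pass to a limit using (6). This gives a point $(v,\xi)\in Z$ and a nonzero $(b_0^*,\lambda)\in N_{\Lambda_0}(h(v,\xi))\times\mathbb R$ with
$$\nabla_\xi h^Tb_0^*=0,\qquad\langle b_0^*,\nabla_vh\,v\rangle+2\lambda=0.$$
This contradicts (5). So $b^*=0$ for large $k$, and the remaining multipliers vanish by (A1). This proves (M), and also (C) when $s_0=0$.

*Step 4: solvability.* By (5) and the Mordukhovich criterion, $\hat h(\cdot)-\hat\Lambda$ is metrically regular around $(w,0)$ for each $w\in Z$. By (6), $h_k-\hat h$ tends to zero on $\Omega$ together with its Lipschitz constant. The extended Lyusternik–Graves theorem [DR14] therefore gives, for large $k$, a point $w_k\in\Omega$ with $h_k(w_k)\in\hat\Lambda$. With $t=1$ it yields a nonzero solution of (7).

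Thus $\operatorname{dom}S\setminus\{0\}$ is nonempty. It is closed in $\mathbb R^n\setminus\{0\}$ by (8). It is open, because (M) is the Mordukhovich criterion for $G(p,\cdot)-\Lambda$ at every nonzero solution. Since $\mathbb R^n\setminus\{0\}$ is connected, (S) follows. ∎

**Corollary 1.** *If an $(n,r)$-bundle $E$ has no section, there is a counterexample of type $(n,r)$ satisfying* (C). *It can be chosen so that any $Q$-valued selection on a sphere $\rho\,\mathbb S^{n-1}$ yields a $Q$-valued section of $E$.*

*Proof.* Embed $E$ in $\mathbb S^{n-1}\times\mathbb R^{d_0}$ with the bundle projection as first component. For large $d_0$, the normal bundle is trivial by stable parallelizability. So there is a smooth $g:\mathbb S^{n-1}\times\mathbb R^{d_0}\to\mathbb R^{d_0-r}$ which, on a neighbourhood $V$ of $E$, is a submersion with zero set $E$.

Choose a smooth function $\chi$ equal to $1$ on $E$ and to $-1$ outside $V$. With one more unknown $\zeta$, put $h:=(g,\zeta^2-\chi)$ and extend it smoothly to all $v\in\mathbb R^n$. For $\Lambda_0=\{0\}$ we get $Z=E\times\{\pm1\}$. Condition (5) holds because $E\to\mathbb S^{n-1}$ is a submersion.

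Let $U$ be a tubular neighbourhood of $Z$ with a retraction that preserves $v$, and apply Proposition 3. If (2) failed for some $\sigma$, then $v\mapsto\omega(v,\sigma(\rho v)/\rho)$, followed by the retraction and the map $Z\to E$, would be a section. The same composition applies entrywise to $Q$-valued selections. ∎

## Ad (vi) Sections of bundles and proofs of the main results

Let $n\ge3$. After passing to a component of $E$, the fibre $F$ is connected. Let $\alpha\in\pi_{n-2}(F)$ be the image of the identity class under the boundary map $\pi_{n-1}(\mathbb S^{n-1})\to\pi_{n-2}(F)$. By exactness and homotopy lifting, $E$ has a section if and only if $\alpha=0$.

The following argument is classical; compare [Go69].

**Lemma 3.** *Let $n\ge4$ be even, and let $F$ be a connected manifold, not necessarily compact. Then the image of $\alpha$ in $H_{n-2}(F;\mathbb Q)$ is zero.*

*Proof.* In the rational Wang sequence
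$$H^j(E)\to H^j(F)\xrightarrow{\ \theta\ }H^{j-n+2}(F),$$
the map $\theta$ is a derivation. For $y\in H^{n-2}(F)$ we have $\theta y\in\mathbb Q$ and $\theta(y^i)=i(\theta y)y^{i-1}$. If $\theta y\ne0$, all powers of $y$ are nonzero, which is impossible in finite dimension. So every $y$ comes from $E$. Since $\alpha$ is null-homotopic in $E$, every $y$ vanishes on it. ∎

**Lemma 4.** *Let $n\ge3$. An $(n,r)$-bundle with connected fibre has a $Q$-valued section for some $Q$ if and only if the image of $\alpha$ in $H_{n-2}(F;\mathbb Q)$ is zero.*

*Proof.* A $Q$-valued section is a section of the associated bundle with fibre $\operatorname{Sym}^QF$. By naturality, its obstruction is the image of $\alpha$ under the diagonal map $F\to F^Q\to\operatorname{Sym}^QF$. This image equals $Q\,\iota_*\alpha$, where $\iota$ adjoins $Q-1$ copies of the base point.

By the Dold–Thom theorem [DT58], the direct limit of the groups $\pi_{n-2}(\operatorname{Sym}^QF)$ is $H_{n-2}(F;\mathbb Z)$, and $\iota_*$ becomes the Hurewicz map. So a $Q$-valued section forces the Hurewicz image of $\alpha$ to have finite order. Conversely, if this order is $k$, then $k\,\iota_*\alpha=0$ for all large $Q$, and we take $Q$ divisible by $k$. ∎

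### Proof of Theorem 2

**Part 1).** By Proposition 2, it suffices to show that $\alpha=0$. This is immediate if $r=0$ and $n\ge3$, or if $r=1$ and $n\ge4$, because then $\pi_{n-2}(F)=0$.

*The case $n=5$, $r=2$.* The fibre is stably parallelizable, hence an orientable surface. Unless it is a sphere, $\pi_3(F)=0$. If it is a sphere, Smale's theorem $\operatorname{Diff}(\mathbb S^2)\simeq O(3)$ [Sm59] shows that $E$ is the sphere bundle of an oriented rank-three vector bundle $V$ over $\mathbb S^4$.

Now $TE\oplus\mathbb R$ is the pullback of $T\mathbb S^4\oplus V$. So the Pontryagin class $p_1(V)$ pulls back to zero. By the Gysin sequence, $H^4(\mathbb S^4)\to H^4(E)$ is injective, whence $p_1(V)=0$. Since $p_1$ is injective on $\pi_3(SO(3))\cong\mathbb Z$, the bundle is trivial.

*The case $n=4$, $r\le4$.* Since $\pi_1(F)\cong\pi_1(E)$, the universal cover of $E$ is a bundle over $\mathbb S^3$ whose fibre is the universal cover $\tilde F$. Its obstruction is the same element $\alpha\in\pi_2(F)\cong H_2(\tilde F;\mathbb Z)$. By Lemma 3, $\alpha$ has finite order.

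Triangulate the simply connected four-manifold $W:=\tilde F\times\mathbb R^{4-r}$. Poincaré duality gives $H_2(\tilde F;\mathbb Z)\cong H_c^2(W;\mathbb Z)$. We show that this group is torsion-free.

Let $a$ be a finitely supported $2$-cocycle with $ka=\delta b$, where $k\ge1$ and $b$ is finitely supported. Since $H^1(W;\mathbb Z/k)=0$, we have $b\equiv\delta f\pmod k$ for a $0$-cochain $f$ with values in $\{0,\dots,k-1\}$. Outside the support of $b$, the cochain $\delta f$ is divisible by $k$ and smaller than $k$ in modulus, so it vanishes. Hence $(b-\delta f)/k$ is a finitely supported integer cochain with coboundary $a$. It follows that $\alpha=0$.

**Part 2).** By Corollary 1, we need $(n,r)$-bundles without sections. Multiplying by a torus raises $r$, so it suffices to treat $r=r_*(n)$.

For $n=2,3,5$ take the connected double cover $\mathbb S^1\to\mathbb S^1$ and the Hopf bundles $\mathbb S^3\to\mathbb S^2$ and $\mathbb S^7\to\mathbb S^4$. Their total spaces are stably parallelizable, and none has a section.

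Let $n\ge6$ and $j:=n-2$. The Hopf map induces $\pi_j(\mathbb S^3)\cong\pi_j(\mathbb S^2)$. This group is nonzero by [IMW16, Theorem 1] and finite by Serre's theorem. Choose $0\ne\beta\in\pi_j(\mathbb S^3)$. Let $V$ be the rank-three vector bundle over $\mathbb S^{n-1}$ with clutching map
$$\mathbb S^j\xrightarrow{\ \beta\ }\mathbb S^3\to SO(3),$$
where the second arrow is the double cover. The obstruction of its sphere bundle $E$ is, up to sign, the composition of $\beta$ with the Hopf map. So $E$ has no section.

It remains to check stable parallelizability. For the stable unitary and orthogonal groups, Bott's computations show that $\pi_3(\mathrm U)\to\pi_3(\mathrm{SO})$ is onto and that $\pi_j(\mathrm U)$ is torsion-free. Thus $\mathbb S^3\to SO(3)\to\mathrm{SO}$ factors through $\mathrm U$ up to homotopy and annihilates the torsion element $\beta$. Hence $V$ is stably trivial. So is $TE$, because $TE\oplus\mathbb R$ is the pullback of $T\mathbb S^{n-1}\oplus V$. ∎

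### Proof of Theorem 3

For $n=2$, the monodromy permutes the finitely many components of the fibre. The pullback along a suitable $Q$-fold cover of the circle therefore has a section, and this gives a $Q$-valued section of $E$.

For even $n\ge4$ use Lemmas 3 and 4. For $r\le n-3$ use Lemma 4 and $H_{n-2}(F;\mathbb Q)=0$. In all three cases Proposition 2 completes the argument.

Now let $n$ be odd and $r\ge n-2$. The unit tangent bundle of $\mathbb S^{n-1}$ is the regular level set
$$\|v\|^2=\|\xi\|^2=1,\qquad\langle v,\xi\rangle=0,$$
so it is an $(n,n-2)$-bundle. Its obstruction is, up to sign, the Euler number $2\in H_{n-2}(\mathbb S^{n-2};\mathbb Z)$. By Lemma 4 it has no $Q$-valued section, and neither has its product with a torus. Apply Corollary 1. ∎

### Proof of Theorem 1

**The case $n=1$.** By the criterion in (ii), $S$ has the Aubin property with some constant $\kappa$. On a fixed small interval, start at $(0,0)$ and choose solutions successively at the points of a grid of mesh $\delta$, with increments at most $\kappa\delta$. The affine interpolants are $\kappa$-Lipschitzian. Let $\delta\to0$. The Arzelà–Ascoli theorem and closedness of $\operatorname{gph}S$ give the assertion.

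**The case $r=0$, $n\ge3$.** By Theorem 2 it suffices to derive (C) from (M). We use the determinant argument familiar from $P$-matrices.

Fix $z\ne0$ with $Jz\in\Lambda$. Form a square matrix $D(\theta)$ from $B$ by combining the two rows of the $i$th pair with weights $\theta_i$ and $1-\theta_i$. If this pair of $Jz$ vanishes, $\theta_i$ ranges over $[0,1]$. Otherwise all weight is put on its zero entry. Condition (C) at $z$ says that every $D(\theta)$ is nonsingular.

By (M), $D(\theta)$ is nonsingular at the vertices of this cube. Suppose the determinant has opposite signs at two adjacent vertices. Then $D(\theta)^T\lambda=0$ for some $\lambda\ne0$ and some $\theta$ with only one fractional entry $\theta_i$. Replacing $\lambda$ by $-\lambda$ if necessary, we have $\lambda_i\le0$. The corresponding multiplier lies in $N_\Lambda(Jz)$, contrary to (M).

So the determinant has one sign at all vertices. Being affine in each $\theta_i$, it has no zero on the cube.

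**Counterexamples.** For $n=2$ they are given by Theorem 2. Let $n\ge3$ and first $r=1$. For $v\in\mathbb S^{n-1}$ put $q:=v_1+\mathrm iv_2$, so that $|q|\le1$. For $\zeta\in\mathbb C$ consider
$$4|\ell_1|-2|\ell_2|=1-2|q|^2,\qquad\ell_1:=|\zeta|^2-1,\quad\ell_2:=\operatorname{Re}(\bar q\zeta^2). \tag{9}$$
Encoding $|\ell_1|$ and $|\ell_2|$ gives a polynomial system with $d=4$, $s_0=2$, $e_0=1$. Its solution set $Z$ is compact because $|\ell_2|\le|\zeta|^2$. It contains the points with $|q|=|\zeta|=1$ and $|\ell_2|=\frac12$, and it contains no point with $\zeta=0$.

To verify (5), let $\lambda$ be the multiplier of equation (9). If $\lambda=0$, the whole multiplier vanishes by (A1). Otherwise
$$2\tau_1\nabla_\zeta\ell_1=\tau_2\nabla_\zeta\ell_2,\qquad\tau_i\in\partial|\cdot|(\ell_i).$$
The radial component gives $2\tau_1|\zeta|^2=\tau_2\ell_2$, so $|\tau_1|\le\frac12$. Hence $\ell_1=0$, and (A2) with $g=4\lambda$ gives $\lambda>0$. Then (A2) with $g=-2\lambda$ gives $|\tau_2|=1$.

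The angular component now yields $\operatorname{Im}(\bar q\zeta^2)=0$, so $|\ell_2|=|q|$. Equation (9) becomes $1+2|q|-2|q|^2=0$, which is impossible for $|q|\le1$. This proves (5).

Over the circle $|q|=1$, equation (9) forces $\ell_2\ne0$. Choose $U$ so that this remains true on $U$. A section of $U$ over this circle would give a loop $q\mapsto\bar q\zeta(q)^2$ that avoids the imaginary axis. Such a loop has winding number zero, whereas its form shows that the winding number is odd. So $U$ has no section, and Proposition 3 gives a counterexample satisfying (M).

For $r>1$, add unknowns $\zeta'\in\mathbb R^r$ and the equation $\|\zeta'\|^2=1$ before applying Proposition 3. ∎

## Ad (vii) Application to variational systems

For $0\in H(p,x)+N_\Gamma(x)$, Theorem 7 of [GO16a] has three hypotheses: metric subregularity of this multifunction, solvability of its linearization for every parameter direction, and the requirement that all directional multipliers lie in $\ker\nabla_pH(\bar p,\bar x)^T$.

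**Corollary 2.** *For each $n\ge2$ there are a linear $H$ and a set $\Gamma=\mathbb R^m\times\mathbb R_+^s$ satisfying these hypotheses at the origin, for which the solution map is isolatedly calm and has no continuous selection near $0$.*

*Proof.* Take a counterexample of type $(n,1)$ from Theorem 1 and write it as $0\le a(p,x)\perp b(p,x)\ge0$, $g(p,x)=0$. Since $m=s+e+1$, we may put
$$H(p,x,y):=\big((y-a(p,x),\ g(p,x),\ 0),\ b(p,x)\big)\in\mathbb R^m\times\mathbb R^s.$$
The solutions are the pairs $(x,a(p,x))$ with $x\in S(p)$. This gives solvability, isolated calmness and the absence of a selection. Metric subregularity holds by Robinson's theorem on polyhedral multifunctions [DR14].

Let $(b_1^*,b_2^*,b_3^*,b_4^*)$ be a directional multiplier, with blocks ordered as in $H$. The adjoint inclusion says that $(-b_1^*,b_4^*,b_2^*)$ is a multiplier for $(a,b,g)$ as in (M), so these blocks vanish. The remaining entry $b_3^*$ belongs to the zero row of $H$. Hence the multiplier lies in $\ker\nabla_pH^T$. ∎

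## Ad (viii) Conclusion

1) For systems (1), the directional criterion is an implicit function theorem exactly for the types listed in Theorem 1. For all other types, even linear data and isolated calmness do not give a continuous selection.

2) Under (C), Proposition 2 and Corollary 1 give an exact reduction for $n\ge2$. All systems of type $(n,r)$ satisfying (S) and (C) have a Lipschitzian implicit function if and only if all $(n,r)$-bundles have a section.

3) We have not decided the single-valued question under (C) for $n=4$ and $r\ge5$. By the reduction, it is equivalent to asking whether every $(4,r)$-bundle has a section. Theorem 3 provides a $Q$-valued implicit function in this case.
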